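# The Price of Common Mistakes: Minimax Rates for the Precision Matrix of Forecast Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $p$ forecast errors share pervasive latent factors, and that the graph of their idiosyncratic components has degree at most $d$. We find the minimax rate for estimating the precision matrix of the errors from $T$ observations, in the $\ell_1$-operator norm that underlies the theory of the Factor Graphical Model. We assume independent Gaussian observations, a fixed number of factors, bounded loadings, idiosyncratic eigenvalues bounded away from zero and infinity, $p\to\infty$ and $T\ge(\log p)^4$. Whenever it tends to zero, the rate is
$$
\frac1{\sqrt T}\min\Bigg\{d^{3/2}\sqrt{\frac{\log(e+p/d^2)}{\log(e+d^2/p)}},\ p\Bigg\}.
$$
For sparse graphs, common factors multiply the error by $\sqrt d$, even if the factors and loadings are observed. Observing them improves the rate only above $d\asymp\sqrt p$. Above $d\asymp p^{2/3}(\log p)^{1/3}$, no estimator improves on the rate of the inverse sample covariance matrix. Factor nodewise regression attains the minimax rate when $T\le p\log p$, and a new polynomial-time algorithm covers the remaining range.

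## 1 Introduction

How accurately can the dependence among many forecasters be learned from their past errors? The question matters because the optimal combination weights of Bates and Granger (1969) are a function of the precision matrix $\Theta$ of the errors. Lee and Seregina (2021) point out that common mistakes make this matrix dense. Their Factor Graphical Model removes the common factors, estimates a sparse precision matrix from the residuals, and then restores the factors.

Their results on the weights and the mean squared forecast error (MSFE) rest on a bound for $\widehat\Theta-\Theta$ in the $\ell_1$-operator norm. For factor nodewise regression (Factor MB) the bound, due to Seregina (2020), is of order $d^2\omega_T$ up to an arbitrarily slowly diverging factor, where $\omega_T=\sqrt{\log p/T}+1/\sqrt p$. Referring to Cai, Liu and Zhou (2016), they describe Factor MB as minimax optimal when $p>T$.

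That reference, however, concerns models without factors. In those models, with bounded eigenvalues and a sparse high-dimensional graph, the optimal rate is $d\sqrt{\log p/T}$ (Sun and Zhang, 2013; Ren et al., 2015). The additional factor in the lower bound of Cai, Liu and Zhou comes from letting the scale of the matrix grow. This leaves open whether common factors make the problem harder.

Upper bounds for related factor models are given by Fan, Liao and Mincheva (2013), Fan, Liu and Wang (2018), and Caner, Medeiros and Vasconcelos (2023). Lee and Seregina (2023) use a bound for the Factor Graphical Lasso that is proportional to $d$ times the total number of edges. To our knowledge, none of this work gives a lower bound for $\Theta$ in the $\ell_1$-operator norm that reflects the factors.

This paper has three results, all for the Gaussian model described in the abstract. First, we prove a lower bound for every degree $1\le d<p$. For sparse graphs its exponent is $3/2$, so the factor-free rate cannot be attained. Second, we improve the bound for Factor MB from $d^2\omega_T$ to $d^{3/2}\omega_T$. Hence the estimator is optimal in high dimensions, but at a faster rate than the one reported. Third, we match the lower bound, including its logarithms, whenever it tends to zero. We do the same for an oracle who observes the factors and loadings.

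Several ideas in the proofs come from other problems. Mixing within rows while testing across rows is due to Cai and Zhou (2012). The term $\log(1+p/d^2)$ appears in the estimation of the sum of a sparse vector (Collier, Comminges and Tsybakov, 2017). The reciprocal logarithm and the use of characteristic functions come from the estimation of an unknown null distribution (Cai and Jin, 2010; Kotekal and Gao, 2024). Kotekal and Gao (2023) connect that problem to equicorrelated noise. We use moment matching as in Cai and Low (2011), and alternate sparse and low-rank updates in the spirit of Netrapalli et al. (2014). The new step is to show that a single row of $\Theta$ can contain order $p$ such one-dimensional problems, with their average error magnified by $\sqrt d$.

Section 2 presents the model and the example behind the lower bound. Section 3 describes the estimators, Section 4 states the theorems, and Section 5 concludes. All proofs are in Section 6.

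**Notation.** For a matrix $M$, $M_i$ is its $i$-th row written as a column vector, $\|M\|$ is its spectral norm, and $\|M\|_F$ is its Frobenius norm. Our loss is
$$\|M\|_{\rm row}=\max_i\|M_i\|_1 ,$$
which equals the $\ell_1$-operator norm when $M$ is symmetric. Replacing an estimator by the nearest symmetric matrix in this norm is a linear program and at most doubles the loss. We write $\iota$ for a vector of ones, $\iota_U$ for the indicator of a set $U$, TV for total variation distance, and $\eta=\sqrt{\log p/T}$. Constants $c,C>0$ do not depend on $(p,d,T)$ and may change between lines.

## 2 Factor Graphical Models for Forecast Errors

The forecast errors follow
$$
e_t=Bf_t+\varepsilon_t,\qquad f_t\sim N(0,I_q),\qquad \varepsilon_t\sim N(0,\Omega^{-1}),\qquad t=1,\dots,T, \tag{2.1}
$$
where all the $f_t$ and $\varepsilon_t$ are independent. Their covariance matrix is $\Sigma=BB'+\Omega^{-1}$, with inverse
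$$
\Theta=\Omega-L,\qquad L=\Omega B(I_q+B'\Omega B)^{-1}B'\Omega. \tag{2.2}
$$
Put $a=\iota'\Theta\iota/p$. The optimal weights are $w=\Theta\iota/(pa)$, and their MSFE is $1/(pa)$.

The rows of $\Theta$ also have a direct meaning. If forecaster $i$ leaves the panel, her unnormalized weight $(\Theta\iota)_i$ passes to forecaster $j$ with coefficient $-\Theta_{ij}/\Theta_{ii}$.

### 2.1 A Panel with One Hub

Let $n=\lfloor p/5\rfloor$ and $d\le n$. Take disjoint sets $U,W,N\subset\{2,\dots,p\}$ of sizes $n,n,d$. The first factor has loading vector $b=\iota_{U\cup N}$. Any further factors have unit loadings on disjoint sets of size $\lceil p/(4q)\rceil$ outside $\{1\}\cup U\cup W\cup N$. The forecasters outside this union are independent of those inside and play no further role.

Let $\Omega$ have unit diagonal. Up to symmetry, its only other nonzero entries are
$$
\Omega_{1k}=\frac1{4\sqrt d}\quad(k\in N),\qquad \Omega_{jk}=-A_{jk}\quad(j\in W,\ k\in U),
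$$
where $A$ has at most $d$ nonzero entries in each row and column.

The vector $\Omega b$ equals $1$ on $U\cup N$, equals $\sqrt d/4$ at the hub $1$, and equals $-A\iota$ on $W$. Also $b'\Omega b=n+d$. Hence (2.2) gives
$$
\Theta_{1j}=\frac{\sqrt d}{4(1+n+d)}\sum_{k\in U}A_{jk},\qquad j\in W. \tag{2.3}
$$
No path in the idiosyncratic graph joins the hub to $W$. Nevertheless, its row of $\Theta$ lists every row sum of $A$. If each sum can be learned only to accuracy $\delta$, the $\ell_1$ error in this row is of order at least $\sqrt d\,\delta$.

## 3 Estimators

We treat $q$ and $d$ as known. Let $X$ be the $T\times p$ matrix of forecast errors. The first estimator is that of Lee and Seregina (2021), with the factors normalized to have unit sample variance.

**Algorithm 1 (Factor MB).**

1. Let $\widehat F/\sqrt T$ contain the $q$ leading left singular vectors of $X$. Put $\widehat B=X'\widehat F/T$ and $\widehat{\mathcal E}=X-\widehat F\widehat B'$, with columns $\widehat\varepsilon^{\,j}$.
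2. For each $j$, let $\widehat\gamma_j$ minimize $\|\widehat\varepsilon^{\,j}-\widehat{\mathcal E}_{-j}\gamma\|_2^2/T+2\lambda\|\gamma\|_1$. Put $\widehat\tau_j^2=\|\widehat\varepsilon^{\,j}-\widehat{\mathcal E}_{-j}\widehat\gamma_j\|_2^2/T+\lambda\|\widehat\gamma_j\|_1$. Row $j$ of $\widehat\Omega$ has diagonal entry $1/\widehat\tau_j^2$ and remaining entries $-\widehat\gamma_j/\widehat\tau_j^2$.
3. Return $\widehat\Theta=\widehat\Omega-\widehat\Omega\widehat B(I_q+\widehat B'\widehat\Omega\widehat B)^{-1}\widehat B'\widehat\Omega$.

When $T>p\log p$, the term $1/\sqrt p$ dominates $\omega_T$. The second estimator avoids this term because it does not estimate the factor realizations.

Let $\mathcal T$ keep the $d+1$ entries of largest absolute value in each row of a matrix and set the others to zero. With $Z\sim N(0,1)$, define
$$
\psi(x)=\begin{cases}
\dfrac{\max\{-\beta,\min(x,\beta)\}}{P(|Z|\le\beta)},\quad \beta=1+\sqrt{2\log(e+p/d^2)},& \text{if } d\le\sqrt p,\\[3mm]
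e^{\xi^2/2}\,\dfrac{\sin(\xi x)}{\xi},\quad \xi=\sqrt{\tfrac12\log(e+d^2/p)},& \text{if } d>\sqrt p.
\end{cases}
$$

**Algorithm 2 (Iterated factor thresholding).** Split the sample into three parts $X^{(1)},X^{(2)},X^{(3)}$, each of size $T_0=\lfloor T/3\rfloor$.

1. Compute $\widehat B$ from $X^{(1)}$ as in Algorithm 1. Put $\widetilde\Theta=(T_0-p+1)(X^{(2)\prime}X^{(2)})^{-1}$.
2. Start from $\widehat L=0$ and repeat $\lceil\log_2T\rceil+1$ times:
$$
\widehat\Omega=\mathcal T(\widetilde\Theta+\widehat L),\qquad
\widehat V=(\widehat\Omega-\widetilde\Theta)\widehat B,\qquad
\widehat L=\widehat V(\widehat B'\widehat V)^{-1}\widehat V'.
$$
If $d\le p^{0.45}$, return $\widehat\Omega-\widehat L$.
3. Otherwise compute $\check\Theta$ from $X^{(3)}$ in the same way as $\widetilde\Theta$. Put $Y=\check\Theta+\widehat L$ and $s_{jk}^2=\check\Theta_{jj}[(X_{-j}^{(3)\prime}X_{-j}^{(3)})^{-1}]_{kk}$. Define
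$$
\check\Omega_{jj}=Y_{jj},\qquad \check\Omega_{jk}=Y_{jk}-s_{jk}\psi(Y_{jk}/s_{jk})\quad(k\ne j).
$$
With $\check V=(\check\Omega-\widetilde\Theta)\widehat B$, return $\widehat\Omega-\widehat V(\widehat B'\check V)^{-1}\check V'$.

Step 3 serves only to obtain the exact logarithmic factor. Both algorithms return zero if a required inverse does not exist.

## 4 Asymptotic Properties

### 4.1 Assumptions

Fix $q\ge1$ and $K\ge8q$. Let $\mathcal G(p,d)$ be the set of models (2.1) that satisfy the following conditions.

**(A.1)** (Bounded idiosyncratic spectrum) The eigenvalues of $\Omega$ lie in $[1/K,K]$.

**(A.2)** (Pervasive factors) $B'B\succeq(p/K)I_q$ and $\max_i\|B_i\|_2\le K$.

**(A.3)** (Sparse graph) Each row of $\Omega$ has at most $d$ nonzero off-diagonal entries.

This is a uniform, serially independent version of the setting of Lee and Seregina (2021). We omit their requirement that the largest eigenvalue of $\Sigma$ be bounded, since it is incompatible with pervasive factors. Where a lower bound on $a$ is needed, we assume it directly, as Lee and Seregina (2023) do.

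Define
$$
\phi^2=\frac{\log(e+p/d^2)}{\log(e+d^2/p)},\qquad
r_T=\frac{\min\{d^{3/2}\phi,\,p\}}{\sqrt T},\qquad
r_T^\circ=\sqrt{\frac{d^3\log(1+p/d^2)}T}.
$$
An *oracle estimator* may use $B$ and $f_1,\dots,f_T$ in addition to the forecast errors.

### 4.2 Lower and Upper Bounds

**Theorem 1.** *There is $c>0$ such that the following hold for all sufficiently large $p$, all $1\le d<p$ and all $T\ge(\log p)^4$.*

*(i) Every estimator satisfies*
$$\sup_{\mathcal G(p,d)}P\big(\|\widehat\Theta-\Theta\|_{\rm row}\ge c\min\{r_T,1\}\big)\ge1/5.$$

*(ii) Every oracle estimator satisfies the same inequality with $r_T^\circ$ in place of $r_T$.*

*Both statements remain true on the subclass where $a\ge1/16$.*

**Theorem 2.** *Let $p\to\infty$ and $d\omega_T\to0$. Run Algorithm 1 with $\lambda=C_0\omega_T$, where $C_0$ is a sufficiently large constant. The following hold with probability tending to one, uniformly over $\mathcal G(p,d)$.*

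*(i) For all $i$,*
$$\|\widehat\Theta_i-\Theta_i\|_1\le C(1+\|B'\Omega_i\|_2)\,d\,\omega_T .$$
*In particular, $\|\widehat\Theta-\Theta\|_{\rm row}\le Cd^{3/2}\omega_T$.*

*(ii) If also $a$ is bounded away from zero, then $\widehat a=\iota'\widehat\Theta\iota/p$ and $\widehat w=\widehat\Theta\iota/(p\widehat a)$ satisfy*
$$\|\widehat w-w\|_1+|a/\widehat a-1|\le Cd\,\omega_T.$$

**Theorem 3.** *Let $p\to\infty$ and $1\le d<p$. The following hold uniformly over $\mathcal G(p,d)$.*

*(i) Suppose $r_T\to0$. If $d^{3/2}\phi\ge p$, use the inverse sample covariance matrix. Otherwise use Algorithm 1, tuned as in Theorem 2, when $T\le p\log p$, and Algorithm 2 when $T>p\log p$. Then $\|\widehat\Theta-\Theta\|_{\rm row}=O_P(r_T)$.*

*(ii) If $r_T^\circ\to0$, some oracle estimator has error $O_P(r_T^\circ)$.*

Under $p\to\infty$ and $T\ge(\log p)^4$, uniformly consistent estimation is therefore possible if and only if $r_T\to0$. The minimax rates, when they tend to zero, are as follows.

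| Degree | Latent factors | Observed factors and loadings |
|---|---|---|
| $d\le\sqrt p$ | $d^{3/2}\sqrt{\log(1+p/d^2)/T}$ | the same |
| $\sqrt p<d\le p^{2/3}(\log p)^{1/3}$ | $d^{3/2}/\sqrt{T\log(1+d^2/p)}$ | $\sqrt{dp/T}$ |
| $d>p^{2/3}(\log p)^{1/3}$ | $p/\sqrt T$ | $\sqrt{dp/T}$ |

Equation (2.3) explains the difference between the two columns. The oracle can estimate a row sum of $A$ to accuracy $\sqrt{p/T}$ by using the average idiosyncratic error in $U$. A latent factor conceals this average. At $d\asymp p^{2/3}$, the two rates differ by a factor of order $p^{1/6}/\sqrt{\log p}$.

Theorem 2(ii) lowers the powers $d^3$ for the weights and $d^2$ for the plug-in MSFE in Lee and Seregina (2021) to $d$. By Theorem 1, this improvement cannot be obtained through the $\ell_1$-operator norm. Indeed, let $p\ge T\ge(\log p)^4$ and $d^2\log p\ll T\le d^3\log p$. On the subclass $a\ge1/16$, the Factor MB weights are uniformly consistent, although no estimator of $\Theta$ is uniformly consistent in that norm.

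## 5 Conclusions

Common mistakes have a statistical cost that persists even when they are observed. They concentrate uncertainty about the whole idiosyncratic graph in the rows of well-connected forecasters. In the Gaussian model studied here, this raises the sample size needed for sparse graphs from order $d^2\log p$ to order $d^3\log p$. With latent factors, sparsity stops improving the rate at a degree well below $p$.

The lower bounds apply to any larger class, including classes that allow serial dependence. The upper bounds are proved only for independent Gaussian data with a known number of factors, and Algorithm 2 also uses $d$. We have not studied finite-sample performance.

## 6 Appendix

We use the following standard facts. For (F1) and (F2), see Vershynin (2018).

- **(F1)** A $T\times p$ standard Gaussian matrix has norm at most $C(\sqrt T+\sqrt p)$. If $T\ge p$, a Gaussian sample covariance matrix $S$ satisfies $\|\Sigma^{-1/2}S\Sigma^{-1/2}-I\|\le C\sqrt{p/T}$. Each statement has probability at least $1-2e^{-p}$.
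- **(F2)** If $\eta\to0$, the sample second moments of $O(p)$ centered jointly Gaussian variables with bounded variances are all within $C\eta$ of their means, with probability tending to one.
- **(F3)** (Wedin, 1972) If $M$ has rank $q$ and smallest nonzero singular value $\sigma_q$, the leading $q$-dimensional left singular spaces of $M$ and $M+E$ have orthonormal bases within $C\|E\|/\sigma_q$ of each other.
- **(F4)** (Gaussian Poincaré inequality) If $z\sim N(0,H)$ and $g$ is Lipschitz, then $\operatorname{Var}g(z)\le\|H\|\,E\|\nabla g(z)\|_2^2$.

We begin with three lemmas.

**Lemma 1.** *Let $d_0\le d\le n$, where $d_0$ is a large absolute constant, and put $\pi=d/(10n)$. Consider either of the following choices:*

*(a) $R=\sqrt{\log(1+n/d^2)}$, $\mu=0$ and $g=dR/40$;*

*(b) if $d^2\ge n$: $R=\sqrt m$, $\mu=\pi/(8R)$ and $g=n\mu/4$, where $m=\lceil\log(d^2/n)\rceil+1$.*

*There are laws $\nu_0,\nu_1$ on $[-R,R]$, each with mass at least $1-\pi$ at zero, and a number $s_0$, with the following properties. If $\alpha^i\sim\nu_i^{\otimes n}$ and $\mathbf Z\sim N(0,I_n)$ is independent of $\alpha^i$, then*
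$$
P(\iota'\alpha^0\le s_0-g)\ge0.99,\qquad P(\iota'\alpha^1\ge s_0+g)\ge0.99, \tag{6.1}
$$
$$
{\rm TV}(\alpha^0+\mathbf Z,\ \alpha^1-\mu\iota+\mathbf Z)\le0.1. \tag{6.2}
$$

*Proof.* For (6.2), it suffices to bound the $\chi^2$ divergence of one coordinate by $1/(100n)$. The divergence of the products is then at most $e^{0.01}-1$.

(a) Take $\nu_0=\delta_0$, $\nu_1=(1-\pi)\delta_0+\pi\delta_R$ and $s_0=g$. The divergence is $\pi^2(e^{R^2}-1)=1/(100n)$. Chebyshev's inequality for a binomial variable with mean $d/10$ gives (6.1).

(b) Put $R_0=R/3$. For a polynomial $Q$ of degree at most $m$, Bernstein's inequality states that
$$|Q'(x)|\le m(R_0^2-x^2)^{-1/2}\max_{[-R_0,R_0]}|Q|,\qquad |x|<R_0 .$$
Since $\mu\le R_0/2$, this gives $|Q(0)-Q(-\mu)|\le(\pi/2)\max_{[-R_0,R_0]}|Q|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\varsigma$ on $[-R_0,R_0]$, of total variation at most $\pi/2$, such that $Q(0)-Q(-\mu)=\int Q\,d\varsigma$ for all these polynomials. Taking $Q=1$ shows that its positive and negative parts have the same mass $\pi'$. The laws
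$$
\nu_0=\frac{\delta_0+\varsigma_-}{1+\pi'},\qquad \widetilde\nu_1=\frac{\delta_{-\mu}+\varsigma_+}{1+\pi'}
$$
therefore share their first $m$ moments. Let $\nu_1$ be $\widetilde\nu_1$ translated by $\mu$.

For $k>m$, the $k$-th moments of $\nu_0$ and $\widetilde\nu_1$ differ by some $\Delta_k$ with $|\Delta_k|\le\mu^k+\pi R_0^k/2\le\pi R_0^k$. If $\varphi$ is the standard normal density, then $\nu_0*\varphi\ge\varphi/2$. Expanding in Hermite polynomials gives
$$
\chi^2(\widetilde\nu_1*\varphi\,\|\,\nu_0*\varphi)\le2\sum_{k>m}\frac{\Delta_k^2}{k!}\le2\pi^2\sum_{k>m}(e/9)^k\le2\pi^2e^{-m}\le\frac1{100n}.
$$
Finally, the means of $\iota'\alpha^1$ and $\iota'\alpha^0$ differ by $n\mu=4g$, and both variances are at most $dm/10$. Take $s_0$ halfway between the means. The failure probabilities in (6.1) are at most $Cm^2/d$, which is below $0.01$ because $m\le2+\log d$ and $d\ge d_0$. ∎

**Lemma 2.** *Let $V$ be $p\times q$ with $\|V\|_F\le C\sqrt p$, and let $G$ be $q\times q$ with $\|G^{-1}\|\le C/p$. Suppose that, for a sufficiently small $\delta$,*
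$$\|\widehat G-G\|\le\delta p,\qquad \sum_k\|V^{(2)}_k-V_k\|_2\le\delta p .$$
*Then $M=V^{(1)}\widehat G^{-1}V^{(2)\prime}-VG^{-1}V'$ satisfies*
$$\|M_i\|_1\le C\big(\|V^{(1)}_i-V_i\|_2+\delta\|V_i\|_2\big).$$
*If also $\|V^{(2)}-V\|_F\le\delta\sqrt p$, the same bound holds for $\sqrt p\,\|M_i\|_2$.*

*Proof.* We have $\|\widehat G^{-1}\|\le C/p$, $\|\widehat G^{-1}-G^{-1}\|\le C\delta/p$ and $\sum_k\|V^{(2)}_k\|_2\le Cp$. Write
$$
M_{ik}=(V^{(1)}_i-V_i)'\widehat G^{-1}V^{(2)}_k+V_i'(\widehat G^{-1}-G^{-1})V^{(2)}_k+V_i'G^{-1}(V^{(2)}_k-V_k),
$$
and take the $\ell_1$ or $\ell_2$ norm over $k$. ∎

**Lemma 3.** *Under (A.3), every $p\times p$ matrix $M$ satisfies*
$$\|\mathcal T(\Omega+M)_i-\Omega_i\|_1\le2\max_{|J|\le2d+2}\sum_{k\in J}|M_{ik}|.$$

*Proof.* Let $J_0$ be a set of size $d+1$ containing the support of $\Omega_i$, and let $J_1$ be the retained set. The error equals $\sum_{J_1}|M_{ik}|+\sum_{J_0\setminus J_1}|\Omega_{ik}|$. By the choice of $J_1$,
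$$\sum_{J_0\setminus J_1}|\Omega_{ik}+M_{ik}|\le\sum_{J_1\setminus J_0}|M_{ik}|.$$
The triangle inequality completes the proof. ∎

### 6.1 Proof of Theorem 1

Use the panel of Section 2.1 and one of the choices in Lemma 1. In Steps 1–4, assume that $d_0\le d\le n$ and that, for a small absolute constant $c_1$,
$$
\frac{dR(1+R)}{\sqrt T}\le c_1,\qquad \mu\Big(\sqrt d+dR\sqrt{n/T}\Big)\le c_1. \tag{6.3}
$$

*Step 1: the prior.* Independently for each $j\in W$, draw a fair label $\sigma_j\in\{0,1\}$ and then a vector $\alpha_j\sim\nu_{\sigma_j}^{\otimes n}$. Let $A^0$ have rows $\alpha_j/(2\sqrt T)$. Obtain $A$ by setting to zero first every row, and then every column, with more than $d$ nonzero entries.

Then $\|A\|\le dR/(2\sqrt T)\le1/4$, so the eigenvalues of $\Omega$ lie in $[3/4,5/4]$. The model belongs to $\mathcal G(p,d)$. Since $B'\iota_W=0$, the Cauchy–Schwarz inequality gives $pa\ge n^2/(\iota_W'\Sigma\iota_W)\ge n/2$. Thus $a\ge1/16$.

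Fix $j\in W$, and let $A^{(j)}$ be the result of the same truncation when row $j$ of $A^0$ is first set to zero. Let $E_j$ be the event that $\alpha_j$ has at most $d$ nonzero entries, and that each of their columns has fewer than $d$ nonzero entries in the other rows of $A^0$. Under either label,
$$
P(E_j^c)\le(1+n\pi)\,P\big({\rm Bin}(n,\pi)\ge d\big)\le(1+d)(e/10)^d\le0.01 .
$$
On $E_j$, the matrix $A$ is $A^{(j)}$ with row $j$ replaced by $x=\alpha_j/(2\sqrt T)$. We extend $x$ and $\alpha_j$ by zeros outside $U$.

*Step 2: reduction to a Gaussian shift.* Reveal all rows of $A^0$ other than $j$. Let $\Omega_*$ be the precision matrix built from $A^{(j)}$, with row and column $j$ deleted. Forecaster $j$ has zero loading, so $z_t=e_{jt}=\varepsilon_{jt}$. On $E_j$, block inversion gives
$$
z_t\sim N\big(0,(1-x'\Omega_*^{-1}x)^{-1}\big),\qquad
e_{-j,t}\mid z_t\sim N\big(\Omega_*^{-1}x\,z_t,\ \Omega_*^{-1}+bb'\big). \tag{6.4}
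$$
Define a surrogate experiment, for every value of $x$, by (6.4) with the variance of $z_t$ replaced by one. On $E_j$, Pinsker's inequality bounds the effect of this replacement in TV by
$$C\sqrt T\|x\|_2^2\le CdR^2/\sqrt T\le0.01 .$$
Hence, under either label, the real and surrogate joint laws of the revealed rows and the data are within $0.02$ in TV.

In the surrogate, $z=(z_1,\dots,z_T)'$ is independent of $(\sigma_j,\alpha_j)$. Given $z$ and the revealed rows, a sufficient statistic for $\alpha_j$ is
$$
\frac{2\sqrt T}{\|z\|_2^2}\,\Omega_*\sum_tz_te_{-j,t}\ \sim\ N\Big(\alpha_j,\ \frac{4T}{\|z\|_2^2}(\Omega_*+vv')\Big),\qquad v=\Omega_*b .
$$
The event $\|z\|_2^2\le2T$ has probability at least $0.99$. On it, the covariance dominates $I+vv'$. The statistic can then be generated by adding independent noise to $\alpha_j+\zeta$, where $\zeta\sim N(0,I+vv')$.

*Step 3: the factor conceals the shift.* By (6.2) and data processing, the law of $\alpha_j+\zeta$ under label $0$ is within $0.1$ of the law of $\alpha_j-\mu\iota_U+\zeta$ under label $1$. Removing the shift $\mu\iota_U$ changes the latter law by at most
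$$
\frac\mu2\big\|(I+vv')^{-1/2}\iota_U\big\|_2\le\frac\mu2\big(1+\|v-\iota_U\|_2\big)\le0.05 .
$$
Here we used $\|v-\iota_U\|_2^2\le2d+nd^2R^2/T$ and (6.3). The two real experiments are therefore within $2(0.02)+0.01+0.1+0.05=0.2$ in TV. Every test of $\sigma_j$ errs with probability at least $0.4$.

For an oracle we use choice (a), for which $\mu=0$. The oracle's data are equivalent to the $\varepsilon_t$ together with independent variables whose law is fixed. The same argument applies with $bb'$ and $vv'$ deleted.

*Step 4: summing along the hub's row.* By (2.3), on $E_j$ we have $\Theta_{1j}=\vartheta\,\iota'\alpha_j$, where
$$\vartheta=\frac{\sqrt d}{8(1+n+d)\sqrt T}.$$
The test that compares $\widehat\Theta_{1j}/\vartheta$ with $s_0$ is correct if $E_j$ holds, the relevant event in (6.1) holds, and $|\widehat\Theta_{1j}-\Theta_{1j}|<\vartheta g$. Consequently,
$$P(|\widehat\Theta_{1j}-\Theta_{1j}|\ge\vartheta g)\ge0.38 .$$
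The fraction of $j\in W$ with such an error has mean at least $1/3$. It is therefore at least $1/6$ with probability at least $1/5$. On that event,
$$
\|\widehat\Theta-\Theta\|_{\rm row}\ge n\vartheta g/6\ge c\,g\sqrt{d/T}. \tag{6.5}
$$

*Step 5: choice of parameters.* Decreasing $d$ or increasing $T$ can only make the problem easier. After any reduction of $d$ below, we may thus assume that the rate is at most a small constant $c_0$. If it is not, increase $T$ until the rate lies in $[c_0/2,c_0]$.

For (ii), replacing $d$ by $\min(d,n)$ changes $r_T^\circ$ by at most a constant factor. If $d\ge d_0$, use choice (a). Then $dR/\sqrt T\le r_T^\circ$, and $T\ge(\log p)^4$ gives
$$
\frac{dR^2}{\sqrt T}=\Big(\frac{d^{3/2}R}{\sqrt T}\Big)^{2/3}\Big(\frac{R^8}T\Big)^{1/6}\le(r_T^\circ)^{2/3}.
$$
So (6.3) holds, and (6.5) is of order $r_T^\circ$.

If $d<d_0$, keep the same loadings. Consider the $n$ matrices $\Omega$ obtained from $I$ by adding $c\eta$ to one diagonal entry in $W$. These models also have $a\ge1/16$. Their matrices $\Theta$ are $c\eta$ apart, and their pairwise Kullback–Leibler divergences are at most $Cc^2\log p$. For small $c$, Fano's inequality gives the claim, since $r_T^\circ\asymp\eta$.

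For (i), the case $d\le\sqrt p$ follows from (ii), because then $r_T\asymp r_T^\circ$. If $d>\sqrt p$, replace $d$ by $\min\{d,\lfloor c_2p^{2/3}(\log p)^{1/3}\rfloor\}$ for a small constant $c_2$. Since $\phi^2\asymp1/\log p$ for $d\ge p^{0.6}$, this changes $r_T$ by at most a constant factor. It also ensures $d^{3/2}\phi\le Cc_2^{3/2}p$.

Now use choice (b), for which $R\asymp1/\phi$, $\mu\asymp d\phi/p$ and $g\asymp d\phi$. As $T\ge d^3\phi^2$,
$$
\frac{dR(1+R)}{\sqrt T}\le\frac{C(\log p)^{3/2}}{\sqrt d},\qquad
\mu\sqrt d\le Cc_2^{3/2},\qquad
\mu dR\sqrt{\frac nT}\le C\sqrt{\frac{d\log p}p}.
$$
Thus (6.3) holds for large $p$, and (6.5) is of order $r_T$. ∎

### 6.2 Proof of Theorem 2

Write $X=FB'+\mathcal E$, let $\varepsilon^k$ be the columns of $\mathcal E$, and put $\|x\|_T=\|x\|_2/\sqrt T$. Define $\zeta^j=\mathcal E\Omega_j/\Omega_{jj}$. Its entries have variance $1/\Omega_{jj}$, and it is independent of $F$ and of $\varepsilon^k$ for $k\ne j$. With $V=\Omega B$, the assumptions give
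$$
\|\Omega_j\|_1\le C\sqrt d,\qquad\|V_j\|_2\le C\sqrt d,\qquad\|V\|_F\le C\sqrt p. \tag{6.6}
$$
We work on the events in (F1) for $\mathcal E$ and in (F2) for the factors, the $\varepsilon^k$ and the $\zeta^j$.

*Principal components.* The smallest nonzero singular value of $FB'$ is at least $c\sqrt{pT}$. By (F3) and $\|F'F/T-I\|\le C\eta$, there is an orthogonal $O$ with $\|\widehat F-FO\|\le C\sqrt T\omega_T$. Replacing $(F,B)$ by $(FO,BO)$, we may take $O=I$.

For $\widehat P=\widehat F\widehat F'/T$, it follows that
$$\|(I-\widehat P)F\|\le C\sqrt T\omega_T,\qquad \|\widehat P\varepsilon^k\|_T+\|\widehat P\zeta^j\|_T\le C\omega_T .$$
Therefore $\|\widehat\varepsilon^{\,k}-\varepsilon^k\|_T\le C\omega_T$ and $\|\widehat B_k-B_k\|_2\le C\omega_T$ for all $k$. In particular, every entry of $\widehat{\mathcal E}'\widehat{\mathcal E}/T-\Omega^{-1}$ is at most $C\omega_T$ in absolute value.

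*Nodewise regressions.* Let $\gamma_j=-\Omega_{j,-j}/\Omega_{jj}$, with support $J$. Then
$$
\widehat\varepsilon^{\,j}-\widehat{\mathcal E}_{-j}\gamma_j=\zeta^j+r,\qquad r=(I-\widehat P)FV_j/\Omega_{jj}-\widehat P\zeta^j ,
$$
and $\|r\|_T\le C\sqrt d\,\omega_T$. For $k\neq j$ and large $C_0$, we also have $|\widehat\varepsilon^{\,k\prime}\zeta^j|/T\le\lambda/2$. Comparing the Lasso objective at $\widehat\gamma_j$ and $\gamma_j$ shows that $u=\widehat\gamma_j-\gamma_j$ satisfies
$$
\tfrac12\|\widehat{\mathcal E}_{-j}u\|_T^2+\lambda\|u\|_1\le4\lambda\|u_J\|_1+2\|r\|_T^2 .
$$
If $\lambda\|u_J\|_1\le2\|r\|_T^2$, the right side is at most $Cd\omega_T^2$.

Otherwise the right side is at most $5\lambda\sqrt d\|u\|_2$, so $\|u\|_1\le5\sqrt d\|u\|_2$. Since $d\omega_T\to0$,
$$
\|\widehat{\mathcal E}_{-j}u\|_T^2\ge\|u\|_2^2/K-C\omega_T\|u\|_1^2\ge\|u\|_2^2/(2K).
$$
This gives $\|u\|_2\le C\sqrt d\,\omega_T$, and the right side is again at most $Cd\omega_T^2$.

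In both cases, $\|u\|_1\le Cd\omega_T$ and $\|\widehat{\mathcal E}_{-j}u\|_T\le C\sqrt d\,\omega_T$. Using $\|\gamma_j\|_1\le C\sqrt d$, we obtain $|\widehat\tau_j^2-1/\Omega_{jj}|\le C\sqrt d\,\omega_T$. Hence $\|\widehat\Omega-\Omega\|_{\rm row}\le Cd\omega_T$.

*Restoring the factors.* Put $V^{(1)}=\widehat\Omega\widehat B$, $V^{(2)}=\widehat\Omega'\widehat B$, $G=I+B'V$ and $\widehat G=I+\widehat B'V^{(1)}$. The preceding bounds and (6.6) give
$$
\max_i\|V^{(1)}_i-V_i\|_2\le Cd\omega_T,\qquad
\sum_k\|V^{(2)}_k-V_k\|_2+\|\widehat G-G\|\le Cpd\omega_T .
$$
The bound for $V^{(2)}$ uses only $\sum_{j,k}|\widehat\Omega_{jk}-\Omega_{jk}|\le Cpd\omega_T$, so symmetry of $\widehat\Omega$ is not needed. Lemma 2 proves (i).

For (ii), sum (i) over the rows and use $\sum_i\|V_i\|_2\le Cp$. This gives
$$|\widehat a-a|\le\|(\widehat\Theta-\Theta)\iota\|_1/p\le Cd\omega_T .$$
Also $\|\Theta\iota\|_1/p\le\|\Theta\|\le K$. The claim follows from
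$$\widehat w-w=\frac{(\widehat\Theta-\Theta)\iota}{p\widehat a}+\Big(\frac1{\widehat a}-\frac1a\Big)\frac{\Theta\iota}p.\qquad∎$$

### 6.3 Proof of Theorem 3

If $d^{3/2}\phi\ge p$, then $p^2/T\to0$. By (F1),
$$\|S^{-1}-\Theta\|_{\rm row}\le\sqrt p\,\|S^{-1}-\Theta\|=O_P(p/\sqrt T).$$

Assume from now on that $d^{3/2}\phi<p$. Since $\phi^2\ge c/\log p$, we have $d\le p^{0.7}$ for large $p$. If $T\le p\log p$, then $r_T\to0$ forces $d\le p^{0.4}$. In that case $\phi\asymp\sqrt{\log p}$ and $\omega_T\le2\eta$, so Theorem 2 applies.

It remains to analyze Algorithm 2 when $T>p\log p$. Here $d\eta=r_T\sqrt{\log p}/(\phi\sqrt d)\to0$. The events used below have probability tending to one, uniformly over the class.

*Step 1: an exact representation of $L$.* By (F1), the first sample covariance matrix satisfies $\Sigma/2\preceq S^{(1)}\preceq2\Sigma$. We have $\widehat B\widehat B'\preceq S^{(1)}$, and $\widehat B'\widehat B$ is the diagonal matrix of the $q$ leading eigenvalues of $S^{(1)}$. Therefore
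$$
\max_i\|\widehat B_i\|_2\le C,\qquad \widehat B'\Theta\widehat B\preceq2I,\qquad \widehat B'\widehat B\succeq\frac p{2K}I. \tag{6.7}
$$
Condition on the first subsample. In this proof, put $V=L\widehat B$ and $G=\widehat B'L\widehat B$. By (6.7) and $L=\Omega-\Theta$, we have $G\succeq cpI$. Since $L$ is positive semidefinite of rank $q$, it follows that
$$L=VG^{-1}V' .$$
This identity holds exactly, whatever the estimation error in $\widehat B$.

Put $\kappa_i=1+\|V_i\|_2$. From $\|\widehat B'\Theta_i\|_2^2\le2\Theta_{ii}$, $\|\Omega_i\|_1\le C\sqrt d$ and $\|L\|\le K$, we get
$$
\max_i\kappa_i\le C\sqrt d,\quad \sum_i\kappa_i^2\le Cp,\quad \|L_i\|_2\le C\kappa_i/\sqrt p,\quad\|\Theta\|_{\rm row}\le C\sqrt d. \tag{6.8}
$$

*Step 2: the rows of $\widetilde\Theta$ and $\check\Theta$.* In the second subsample, regress column $j$ on the other columns $X_{-j}$ by least squares. Let $\mathcal F_j$ be generated by $X_{-j}$ and the residual sum of squares. Normal regression theory gives
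$$
\widetilde\Theta_j=\rho_j\Theta_j+\sqrt{\rho_j}\,z_j,\qquad
\rho_j=\frac{\widetilde\Theta_{jj}}{\Theta_{jj}}\sim\frac{T_0-p+1}{\chi^2_{T_0-p+1}},\qquad
z_j\mid\mathcal F_j\sim N(0,H_j). \tag{6.9}
$$
Here $H_j=\widetilde\Theta_{jj}(X_{-j}'X_{-j})^{-1}$, padded with a zero row and column at $j$.

Let $E_j\in\mathcal F_j$ be the event that $|\rho_j-1|\le C\eta$ and that $X_{-j}'X_{-j}/T_0$ lies between $\Sigma_{-j,-j}/2$ and $2\Sigma_{-j,-j}$. By (F1) and the chi-squared tail bound, all the $E_j$ hold together with probability tending to one.

The padded inverse of $\Sigma_{-j,-j}$ is $\Theta-\Theta_j\Theta_j'/\Theta_{jj}\preceq\Theta$. Also, the diagonal of $\Sigma$ is bounded, and $(M^{-1})_{kk}\ge1/M_{kk}$ for positive definite $M$. Thus, on $E_j$,
$$
H_j\preceq C\Theta/T,\qquad (H_j)_{kk}\ge c/T\quad(k\ne j). \tag{6.10}
$$
Gaussian tail bounds and (6.7) now give
$$
\max_{j,k}|\widetilde\Theta_{jk}-\Theta_{jk}|\le C\eta,\qquad
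\max_j\|\widehat B'(\widetilde\Theta_j-\Theta_j)\|_2\le C\eta. \tag{6.11}
$$
Statements (6.9) and (6.10) also hold for $\check\Theta$ in the third subsample, where $(H_j)_{kk}=s_{jk}^2$.

*Step 3: the iteration contracts.* For the current iterate, put $\delta=\max_i\sqrt p\,\|\widehat L_i-L_i\|_2/\kappa_i$. Initially $\delta\le C$, by (6.8). We have
$$\widehat V-V=(\widehat\Omega-\Omega)\widehat B-(\widetilde\Theta-\Theta)\widehat B .$$
Lemma 3 and (6.11) therefore yield
$$
\|\widehat\Omega_i-\Omega_i\|_1+\|\widehat V_i-V_i\|_2\le C\big(d\eta+\sqrt{d/p}\,\delta\kappa_i\big).
$$
By (6.8), both $\|\widehat V-V\|_F/\sqrt p$ and $\|\widehat B'\widehat V-G\|/p$ are at most $C(d\eta+\sqrt{d/p}\,\delta)$. This is $o(1)$ as long as $\delta$ is bounded. The second part of Lemma 2 shows that the next value of $\delta$ is at most
$$C\big(d\eta+\sqrt{d/p}\,\delta\big)\le Cd\eta+\delta/2 .$$
So $\delta$ stays bounded, and it is at most $Cd\eta$ after $\lceil\log_2T\rceil$ rounds. With $D=\widehat L-L$, the final iterates satisfy
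$$
\|D_i\|_2\le\frac{Cd\eta\kappa_i}{\sqrt p},\qquad
\|\widehat\Omega_i-\Omega_i\|_1+\|\widehat V_i-V_i\|_2\le Cd\eta\Big(1+\frac d{\sqrt p}\Big). \tag{6.12}
$$
Hence $\|\widehat\Omega-\widehat L-\Theta\|_{\rm row}\le Cd^{3/2}\eta$. For $d\le p^{0.45}$, this is of order $r_T$.

*Step 4: the exact logarithm.* Let $p^{0.45}<d\le p^{0.7}$ and put $\delta_*=d\phi/\sqrt T$. Condition on the first two subsamples. We show that, on the event $E_j$ for the third subsample,
$$
E\big[\|\widehat B'(\check\Omega_j-\Omega_j)\|_2\mid\mathcal F_j\big]\le C\delta_*\kappa_j^2. \tag{6.13}
$$
The expectations in the proof of (6.13) are conditional on $\mathcal F_j$.

Let $\Psi(x)=E\psi(x+Z)$. If $d\le\sqrt p$, then $\Psi'(x)=P(|x+Z|\le\beta)/P(|Z|\le\beta)$. If $d>\sqrt p$, then $\Psi(x)=\sin(\xi x)/\xi$. In both cases,
$$
\Psi(0)=0,\qquad\Psi'(0)=1,\qquad|\Psi|\le C\phi,\qquad|\Psi''|\le C\sqrt{\log p}. \tag{6.14}
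$$
Moreover, $|1-\psi'|\le1$ in the first case, and $|1-\psi'|\le C(d^2/p)^{1/4}\le Cp^{0.1}$ in the second.

By (6.9),
$$Y_j=\Omega_j+D_j+z_j+u_j,\qquad u_j=(\rho_j-1)\Theta_j+(\sqrt{\rho_j}-1)z_j .$$
We have $E\|u_j\|_1\le C\eta(\sqrt d+p/\sqrt T)$ and $T\ge d^3\phi^2$. Deleting $u_j$ therefore changes $\check\Omega_j$, in expected $\ell_1$ norm, by at most
$$
C\delta_*\,p^{0.1}(\log p)^{3/2}\big(d^{-1/2}+pd^{-5/2}\big)=o(\delta_*).
$$
Let $\bar\Omega_j$ be the row computed without $u_j$, and put $x_k=(\Omega_{jk}+D_{jk})/s_{jk}$ for $k\ne j$.

The bias of $\bar\Omega_{jk}$ is $D_{jk}-s_{jk}\Psi(x_k)$ for $k\ne j$, and $D_{jj}$ for $k=j$. On the support of $\Omega_j$, use the bound on $|\Psi|$. Off the support, use Taylor's theorem and (6.14). Since $s_{jk}\asymp T^{-1/2}$ by (6.10),
$$
\|E\bar\Omega_j-\Omega_j\|_1\le\sqrt{d+1}\,\|D_j\|_2+C\delta_*+C\sqrt{T\log p}\,\|D_j\|_2^2\le C\delta_*\kappa_j^2 .
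$$
The last inequality uses (6.12) and $d\le p^{0.7}$.

By (F4), (6.7) and (6.10), each coordinate of $\widehat B'\bar\Omega_j$ has variance at most
$$
\frac CT\sum_{k\ne j}E\big[(1-\psi'(x_k+Z))^2\big].
$$
If $d>\sqrt p$, the sum is at most $Cp(d^2/p)^{1/2}\le Cd^2\phi^2$. If $d\le\sqrt p$, each term with $|x_k|\le1$ is at most
$$4P(|Z|>\beta)^2+P(|Z|>\beta-1)\le Cd^2/p .$$
There are at most $d+CT\|D_j\|_2^2\le Cd^2\kappa_j^2$ other terms, each at most one, and here $\phi\ge c$. In both cases the variance is at most $C\delta_*^2\kappa_j^2$. This proves (6.13).

Multiply (6.13) by the indicator of $E_j$, take expectations and sum over $j$. By (6.8), (6.11) and Markov's inequality,
$$\sum_j\|\check V_j-V_j\|_2=O_P(p\delta_*),\qquad \|\widehat B'\check V-G\|=O_P(p\delta_*).$$
Apply Lemma 2 with $V^{(1)}=\widehat V$ and $V^{(2)}=\check V$. Together with (6.12), it gives
$$
\|\widehat\Theta-\Theta\|_{\rm row}\le Cd\eta(1+d/\sqrt p)+O_P(\sqrt d\,\delta_*).
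$$
Here $\sqrt d\,\delta_*=r_T$, and the first term is at most $Cr_T(\log p)(d^{-1/2}+\sqrt{d/p})=o(r_T)$. This proves (i).

*Step 5: the oracle.* If $d\le\sqrt p$, part (ii) follows from (i). If $d>\sqrt p$, then $r_T^\circ\asymp\sqrt{dp/T}$, so $p/T\to0$. Let $\widetilde\Omega$ be the inverse sample covariance matrix of the $\varepsilon_t$, and put $\widehat\Omega=\mathcal T(\widetilde\Omega)$. By (F1) and Lemma 3,
$$\|\widetilde\Omega-\Omega\|\le C\sqrt{p/T},\qquad\|\widehat\Omega-\Omega\|_{\rm row}\le C\sqrt{dp/T}.$$
Apply Lemma 2 with $V=\Omega B$, $V^{(1)}=\widehat\Omega B$, $V^{(2)}=\widetilde\Omega B$ and $\delta=C\sqrt{p/T}$. By (6.6), the estimator $\widehat\Omega-\widehat\Omega B(I+B'\widetilde\Omega B)^{-1}B'\widetilde\Omega$ has error at most $C\sqrt{dp/T}$. ∎

## References

Bates, J. M. and Granger, C. W. J. (1969). The combination of forecasts. *Operational Research Quarterly*, 20:451–468.

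Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Annals of Statistics*, 38:100–145.

Cai, T. T., Liu, W., and Zhou, H. H. (2016). Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation. *Annals of Statistics*, 44:455–488.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics*, 40:2389–2420.

Caner, M., Medeiros, M., and Vasconcelos, G. (2023). Sharpe ratio analysis in high dimensions: Residual-based nodewise regression in factor models. *Journal of Econometrics*, 235:393–417.

Collier, O., Comminges, L., and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 45:923–958.

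Fan, J., Liao, Y., and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society, Series B*, 75:603–680.

Fan, J., Liu, H., and Wang, W. (2018). Large covariance estimation through elliptical factor models. *Annals of Statistics*, 46:1383–1414.

Kotekal, S. and Gao, C. (2023). Sparsity meets correlation in Gaussian sequence model. arXiv preprint.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv preprint.

Lee, T.-H. and Seregina, E. (2021). Learning from forecast errors: A new approach to forecast combinations. arXiv:2011.02077.

Lee, T.-H. and Seregina, E. (2023). Combining forecasts under structural breaks using Graphical LASSO. arXiv:2209.01697.

Netrapalli, P., Niranjan, U. N., Sanghavi, S., Anandkumar, A., and Jain, P. (2014). Non-convex robust PCA. *Advances in Neural Information Processing Systems*, 27.

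Ren, Z., Sun, T., Zhang, C.-H., and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Annals of Statistics*, 43:991–1026.

Seregina, E. (2020). A basket half full: Sparse portfolios. arXiv:2011.04278.

Sun, T. and Zhang, C.-H. (2013). Sparse matrix inversion with scaled Lasso. *Journal of Machine Learning Research*, 14:3385–3418.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT*, 12:99–111.
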